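\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hspace*{\fill}\QED}

\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bc{\mathbf{c}}
\def\be{\mathbf{e}} \def\bg{\mathbf{g}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\bw{\mathbf{w}} \def\bx{\mathbf{x}}
\def\by{\mathbf{y}} \def\bz{\mathbf{z}} \def\bS{\mathbf{S}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\PP{\mathbb{P}}
\def\one{\mathbf{1}} \def\cN{\mathcal{N}}
\def\adv{a_{\mathrm{adv}}} \def\rnd{a_{\mathrm{noise}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Robust Classifiers Can Be Decompressed: A Sharp Reduction from Gaussian Denoising to $\ell_2$-Robust Classification}
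\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Yi, Xu and Mudumbai attributed adversarial fragility to compression, and proposed to defend a classifier by reconstructing its input. We prove a converse for every classifier and every signal distribution: robustness makes the classifier itself a means of reconstruction. Suppose that its accuracy under Gaussian noise of level $\sigma$ followed by $\ell_2$ attacks of size $r$ exceeds, by $\alpha>0$, its accuracy under Gaussian noise of level $\tau>\sigma$. Put $M=\alpha r^2/(\tau-\sigma)^2$, which is at most the input dimension $N$. From one noisy signal, its label and polynomially many hard-label queries, we reduce the mean squared error $N\sigma^2$ by $(2\sigma/(\sigma+\tau))^2M\sigma^2$, up to an arbitrarily small additive term. Given $M$, a recursive algorithm, polynomial for fixed noise levels and relative precision, approaches a larger explicit reduction $G(M)$. As $M\to\infty$ with fixed noise levels, no estimator can guarantee more than $(1+o(1))G(M)$, even with unlimited computation. Since $G(N)=N\sigma^2$, a classifier with $M$ close to $N$ yields a nearly perfect denoiser.
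\end{abstract}

\section{Introduction}
A classifier that tolerates strong random noise can often be defeated by a far smaller adversarial perturbation. Xie, Yi, Xu and Mudumbai \cite{xie} explained this gap by compression. If the decision depends on $M$ random linear features of an $N$-dimensional input, an attacker needs only about $\sqrt{M/N}$ times the amplitude that random noise needs. For nonlinear features they obtained an infinitesimal version of this law. Their defense is to ``decompress'' the decision, that is, to estimate the clean signal from the input and the label and compare the estimate with the input. This defense assumes that a suitable denoiser is supplied from outside. Later work \cite{gao} established feature compression in several network models, and other relations between random and adversarial noise appear in \cite{fawzi,ford}.

These results leave open whether compression is the whole explanation. If it is, then a classifier with a small gap must retain much of the signal, although it outputs only a label. There is evidence for this. Robust networks have gradients that resemble images and can be used for synthesis and restoration \cite{tsipras,santurkar}, and they are more exposed to model inversion \cite{smith}. The related theory covers (a) an infinitesimal equivalence between aligned gradients and robustness off the data manifold, with the latter property supported mainly by experiment for robust networks \cite{srinivas}, (b) reconstruction of training data from kernel methods \cite{barzilai}, or from membership tests under distributions of polynomial support \cite{levi}, and (c) the opposite reduction, which builds a robust classifier from a denoiser \cite{salman}. To our knowledge, no earlier result extracts a denoiser from an arbitrary robust classifier.

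In this paper we give such an extraction for Gaussian noise and $\ell_2$ attacks, and we determine how much it can achieve. We read the $\sqrt{M/N}$ law backwards, as the \emph{definition} of an effective dimension $M$ in terms of two accuracies, measured at noise levels $\sigma<\tau$. We then show that, given the label, queries to the classifier remove an amount of noise energy arbitrarily close to
\begin{equation}\label{eq:G}
G(M)\doteq M\sigma^2\left(\frac{2\sigma}{\tau+\sigma-(\tau-\sigma)M/N}\right)^2 .
\end{equation}
The cost is polynomial for fixed noise levels and relative precision, and $G(M)$ is asymptotically the best possible guarantee. When $\tau$ is close to $\sigma$, it is close to the noise energy in $M$ coordinates. When $M=N$, it is all of the noise. We assume nothing about the architecture, the smoothness or the training of the classifier, or about the signals.

The same method improves on an existing denoiser. If the robust accuracy of a classifier exceeds its accuracy on the samples of a smooth, invertible, Lipschitz generative model, then queries to the classifier lower the error of that model's denoiser. The Wiener filter is a special case.

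Our denoiser runs an attack and \emph{subtracts} a multiple of the perturbation. The attack steers a martingale, as in the work on computational concentration of measure \cite{etesami,beigi}, and it resembles classifier guidance \cite{dhariwal}. The algorithms of \cite{etesami,beigi} sample from the input distribution. Here that distribution is centered at the unknown signal, and we use F\"ollmer's drift \cite{follmer,lehec} to show that the mismatch reveals the signal. If the signal distribution is known and computation is unlimited, the value \eqref{eq:G} can be derived for the posterior mean from the heat-flow argument of Otto and Villani \cite{otto} and Stam's inequality \cite{stam}. Our recursion is modeled on that derivation. Our contribution is to attain the value with polynomially many label queries and no knowledge of the distribution.

\section{Problem Statement}
As in \cite{xie}, a codeword $\bc\in\R^N$ carries a label $i$, and many codewords may share a label. A classifier is a measurable map $q$ from $\R^N$ to a finite set of labels. An abstention counts as a wrong label. The triple $(\bc,i,q)$ may be fixed or may have any joint distribution, so $q$ may have been trained on $\bc$. We observe
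\[
\by=\bc+\sigma\bg .
\]
Throughout, $\bg,\bg',\bg_1,\dots$ are independent standard Gaussian vectors, independent of the triple, and $\norm{\cdot}$ is the $\ell_2$ norm.

Let $d(\by)\doteq\inf\{\norm{\bw}:q(\by+\bw)\ne i\}$. For $r>0$ and $\tau>\sigma>0$, define the two accuracies
\[
\adv\doteq\PP(d(\by)\ge r),\qquad \rnd\doteq\PP(q(\bc+\tau\bg)=i),
\]
and the \emph{effective dimension}
\begin{equation}\label{eq:M}
M\doteq\frac{(\adv-\rnd)\,r^2}{(\tau-\sigma)^2}.
\end{equation}
Suppose that $\adv\approx1$ and $\rnd\approx0$. Lengthening the noise vector by about $(\tau-\sigma)\sqrt N$ then causes an error, and \eqref{eq:M} says that the classifier resists attacks of $\sqrt{M/N}$ times this length.

In the linear model of \cite{xie}, an input $\bx$ receives label $i$ when $\norm{P(\bx-\bc)}<r_1$, where $P$ is an orthogonal projection of some large rank $m$. We can take $r\approx r_1-\sigma\sqrt m$ and $\tau\approx r_1/\sqrt m$, which gives $M\approx m$.

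Call $\bw$ a \emph{successful attack} if $\norm{\bw}<r$ and $q(\by+\bw)\ne i$. Every random vector $\bw$ satisfies
\begin{equation}\label{eq:basic}
\E\min\{r^2,\ \norm{\bw}^2+r^2\one[q(\by+\bw)=i]\}\ge r^2\adv ,
\end{equation}
because the minimum equals $r^2$ unless $\bw$ is successful. The choice $\bw=(\tau-\sigma)\bg$ gives $r^2\adv\le N(\tau-\sigma)^2+r^2\rnd$. Hence $M\le N$.

A \emph{decompressor} receives $\by$, the label $i$ and the numerical parameters. It may query $q$ at points of its choice, and it outputs an estimate $\hat\bc$. Like the denoiser in \cite{xie}, it is given a label; supplying $q(\by)$ produces the same output whenever $\by$ is classified correctly. Its \emph{gain} is
\[
N\sigma^2-\E\norm{\hat\bc-\bc}^2 .
\]
Its \emph{cost} counts queries, random samples and operations on real numbers. We write $\epsilon>0$ for an additive tolerance, and $\Lambda\ge2$ for an upper bound on $N$, $r$, $\tau$, $1/\sigma$, $1/(\tau-\sigma)$ and $1/\epsilon$. We ask for the largest gain that can be guaranteed from $M$ and the two noise levels.

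\section{Theoretical Analysis}
The attack presents its input as the endpoint of a Brownian path, and pushes the path in the direction that lowers the probability of a correct decision. Unknown to the attacker, the path has a drift toward the clean signal. We show that the attack can be expensive or unsuccessful only if it pushes against this drift. The accumulated push then estimates the noise.

A \emph{sampler} for a measurable function $\Phi:\R^N\to[0,H]$ is a randomized procedure that, on input $\bx$, uses fresh randomness to return a number $\hat\Phi(\bx)\in[0,H]$ with mean $\Phi(\bx)$. In the two lemmas, a call to the sampler has unit cost. In the theorems, we apply the lemmas conditionally on $(\bc,i,q)$ and then average.

\subsection{Decompression by a Single Attack}

\begin{lemma}\label{lem:steer}
Given a sampler for $\Phi:\R^N\to[0,H]$ and $\epsilon>0$, there is a randomized map $\bx\mapsto\bw$, of cost polynomial in $N$, $H$ and $1/\epsilon$, with the following property. Let $\bx$ have any positive $C^1$ density $f$ with respect to $\cN(0,I)$. Put $\bS=\nabla\ln f(\bx)$ and suppose that $J=\E\norm{\bS}^2<\infty$. Then
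\begin{multline}\label{eq:steer}
-\E\ip{\bw}{\bS}\ge\E\norm{\bw}^2+\E\Phi(\bx+\bw)\\-\E\Phi(\bg)-\epsilon(1+J).
\end{multline}
The map does not depend on $f$.
\end{lemma}

\begin{proof}
1) \emph{The algorithm.} We choose $\kappa\in(0,1)$ and positive integers $K$ and $1/h$ at the end. For $t\in[0,1]$, put $s_t=\sqrt{1-t+\kappa}$ and $\phi_t(\bz)=\E\Phi(\bz+s_t\bg)$. The function $\phi$ is smooth, and
\begin{gather}
\partial_t\phi_t+\tfrac12\operatorname{tr}\nabla^2\phi_t=0,\label{eq:heat}\\
\nabla\phi_t(\bz)=\E[\Phi(\bz+s_t\bg)\,\bg]/s_t .\label{eq:grad}
\end{gather}
Let $C$ denote quantities bounded by a fixed polynomial in $N$, $H$ and $1/\kappa$. Since $s_t^2\ge\kappa$, differentiating the Gaussian kernel shows that $\nabla\phi$ is bounded by $C$ and is $C$-Lipschitz in $(t,\bz)$.

Draw a Brownian bridge $(\bx_t)$ from $\bx_0=0$ to $\bx_1=\bx$, and set $\bz_t=\bx_t+\int_0^t\bu_s\,ds$. The control $\bu$ is constant on each interval $[jh,(j+1)h)$. Its value is set at time $t=jh$, with fresh samples, to
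\[
\bu_t=-\frac1{Ks_t}\sum_{l=1}^K\hat\Phi(\bz_t+s_t\bg_l)\,\bg_l .
\]
The output is $\bw=\bv+\sqrt\kappa\,\bg'$, where $\bv=\int_0^1\bu_t\,dt$. The bridge is needed only at the grid times, and the sampler is called $K/h$ times.

2) \emph{The drift.} Let $\mathcal F_t$ be generated by $(\bx_s)_{s\le t}$ and by all the random seeds of the gradient estimates, which are independent of the path. Then $\bu_t$ is $\mathcal F_t$-measurable.

The path has density $f(\bx_1)$ with respect to Wiener measure. By Girsanov's theorem, $d\bx_t=\bb_t\,dt+d\mathbf B_t$, where $\mathbf B$ is an $(\mathcal F_t)$-Brownian motion and
\[
\bb_t=\nabla_{\bz}\ln\E f(\bz+\sqrt{1-t}\,\bg)\big|_{\bz=\bx_t}
\]
is F\"ollmer's drift \cite{follmer,lehec}. Both $f$ and $\nabla f$ are integrable under $\cN(0,I)$, so for $0<t<1$ we may differentiate under the expectation. Bayes' rule then gives $\bb_t=\E[\bS\mid\mathcal F_t]$. Consequently,
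\begin{equation}\label{eq:drift}
\E\norm{\bb_t}^2\le J,\qquad\int_0^1\E\ip{\bu_t}{\bb_t}\,dt=\E\ip{\bv}{\bS}.
\end{equation}

3) \emph{The errors.} We have $\E\norm{\bu_t}^2\le H^2N/\kappa$. For $t\in[jh,(j+1)h)$, it follows that
\[
\E\norm{\bz_t-\bz_{jh}}^2\le3(Nh+h^2J+h^2H^2N/\kappa).
\]
By \eqref{eq:grad}, $\bu_{jh}$ estimates $-\nabla\phi_{jh}(\bz_{jh})$ with mean squared error at most $H^2N/(\kappa K)$. Therefore $\boldsymbol\delta_t\doteq\bu_t+\nabla\phi_t(\bz_t)$ satisfies
\[
\E\norm{\boldsymbol\delta_t}^2\le C(h+1/K)(1+J).
\]

4) \emph{The inequality.} It\^o's formula, \eqref{eq:heat} and \eqref{eq:drift} give
\begin{align*}
&\E\phi_1(\bz_1)-\phi_0(0)=\int_0^1\E\ip{\boldsymbol\delta_t-\bu_t}{\bb_t+\bu_t}\,dt\\
&\quad\le-\E\ip{\bv}{\bS}-\E\norm{\bv}^2+C\sqrt{h+1/K}\,(1+J).
\end{align*}
Here we used $\norm{\bv}^2\le\int_0^1\norm{\bu_t}^2dt$, and Cauchy--Schwarz for the term with $\boldsymbol\delta_t$.

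By the definition of $\bw$, we have $\E\phi_1(\bz_1)=\E\Phi(\bx+\bw)$, $\E\ip{\bv}{\bS}=\E\ip{\bw}{\bS}$ and $\E\norm{\bv}^2=\E\norm{\bw}^2-\kappa N$. The relative entropy of $\cN(0,(1+\kappa)I)$ with respect to $\cN(0,I)$ is at most $N\kappa^2/4$. Pinsker's inequality thus gives $|\phi_0(0)-\E\Phi(\bg)|\le H\kappa\sqrt N$. We obtain \eqref{eq:steer} by choosing first $\kappa(N+H\sqrt N)\le\epsilon/2$ and then $C\sqrt{h+1/K}\le\epsilon/2$.
\end{proof}

Lemma~\ref{lem:steer} refers to a known Gaussian distribution. We now create one from the input itself. For $\bx=\bc+\sqrt t\,\bg$ and a random vector $\be$, define
\[
\Gamma(\be;\bx)\doteq\frac2t\,\E\ip{\be}{\bc-\bx}-\E\norm{\be}^2 .
\]
Expanding the square shows that
\begin{equation}\label{eq:mse}
\E\norm{\bx+t\be-\bc}^2=Nt-t^2\,\Gamma(\be;\bx).
\end{equation}

\begin{lemma}\label{lem:flat}
Given a sampler for $\Psi:\R^N\to[0,H]$ and $t,T,\epsilon>0$, there is a randomized map $\bx\mapsto\bw$, of cost polynomial in $N,H,T,1/T,1/t$ and $1/\epsilon$, with the following property. For every $\bc$, if $\bx=\bc+\sqrt t\,\bg$ and $\bx'=\bc+\sqrt{t+2T}\,\bg$, then
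\[
\Gamma\Big({-\frac{\bw}{T}};\bx\Big)\ge\frac{\E[\norm{\bw}^2+\Psi(\bx+\bw)-\Psi(\bx')]}{T^2}-\epsilon .
\]
The map does not depend on $\bc$.
\end{lemma}

\begin{proof}
Draw $\ba=\bx+\sqrt T\bg'$ and put $\tilde\bx=(\bx-\ba)/\sqrt T$. Given $\ba$, the density of $\tilde\bx$ with respect to $\cN(0,I)$ is proportional to
\[
\exp\big(-\norm{\ba+\sqrt T\tilde\bx-\bc}^2/(2t)\big).
\]
Its logarithmic gradient is $\bS=\sqrt T(\bc-\bx)/t$. The average of $J$ over $\ba$ is therefore $NT/t$.

Conditionally on $\ba$, apply Lemma~\ref{lem:steer} to $\tilde\bx$, with tolerance $\epsilon'$ and $\Phi(\bz)=\Psi(\ba+\sqrt T\bz)/(2T)$. Let $\bw$ be $\sqrt T$ times its output. The vector $\ba+\sqrt T\bg_1$ has the law of $\bx'$. Averaging \eqref{eq:steer} over $\ba$ therefore gives
\begin{multline*}
\frac{\E\ip{\bw}{\bx-\bc}}{t}\ge\frac{\E\norm{\bw}^2}{T}+\frac{\E[\Psi(\bx+\bw)-\Psi(\bx')]}{2T}\\-\epsilon'(1+NT/t).
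\end{multline*}
Multiply by $2/T$, subtract $\E\norm{\bw}^2/T^2$, and choose $\epsilon'=\epsilon T/(2+2NT/t)$.
\end{proof}

\begin{theorem}\label{thm:one}
There is a decompressor of cost $\Lambda^{O(1)}$ that computes a perturbation $\bw$ and outputs
\[
\hat\bc=\by-\frac{2\sigma^2}{\tau^2-\sigma^2}\,\bw ,
\]
such that the following hold for every distribution of $(\bc,i,q)$.\\
1) Its gain is at least $\big(\frac{2\sigma}{\sigma+\tau}\big)^2M\sigma^2-\epsilon$.\\
2) The same bound holds if $\adv$ is replaced in \eqref{eq:M} by the probability that this particular $\bw$ is not a successful attack.
\end{theorem}

\begin{proof}
1) Apply Lemma~\ref{lem:flat} to $\by$ with $t=\sigma^2$, $T=(\tau^2-\sigma^2)/2$, $\Psi=r^2\one[q=i]$ and tolerance $\epsilon/\sigma^4$. Then $\E\Psi(\bx')=r^2\rnd$. By \eqref{eq:mse} and \eqref{eq:basic}, the gain is at least
\[
\frac{\sigma^4r^2(\adv-\rnd)}{T^2}-\epsilon=\frac{4\sigma^4M}{(\sigma+\tau)^2}-\epsilon .
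\]
2) The left side of \eqref{eq:basic} is at least $r^2$ times the probability that $\bw$ is not successful.
\end{proof}

By part 2), the conclusion also holds for a classifier whose adversarial examples exist but are computationally hard to find. The same is true of Theorems~\ref{thm:main} and~\ref{thm:model} below. Their proofs use $\adv$ only through \eqref{eq:basic}, for a perturbation computable within the stated cost.

\subsection{The Optimal Gain}
At $M=N$, Theorem~\ref{thm:one} guarantees the removal of only a fraction $(2\sigma/(\sigma+\tau))^2$ of the noise. To remove the rest, we divide the range from $\sigma$ to $\tau$ into $n$ levels. The attack at each level moves toward points from which the attack at the next level is cheap. Robustness forces the total cost to be large, and each level converts its share of that cost into a gain.

\begin{theorem}\label{thm:main}
For every integer $n\ge1$ and every $M_0\in(0,N]$, there is a decompressor of cost $(n\Lambda)^{O(n)}$ with the following property. For every distribution of $(\bc,i,q)$ with $M\ge M_0$, its gain is at least
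\[
\Big(1-\frac{\tau}{n\sigma}\ln\frac\tau\sigma\Big)\,G(M_0)-\epsilon .
\]
\end{theorem}

\begin{proof}
1) \emph{The levels.} Put
\[
\rho=(\tau-\sigma)\sqrt{\frac{M_0}{N}},\qquad z_0=\frac{\tau^2-\sigma^2-\rho^2}{2\rho},
\]
and $z_n=z_0+\rho$. Since $\rho\le\tau-\sigma$, we have $z_0\ge\sigma$. Direct substitution gives
\begin{equation}\label{eq:z}
z_n^2-z_0^2=\tau^2-\sigma^2,\qquad G(M_0)=\frac{N\sigma^4}{z_0^2}.
\end{equation}
In particular, $z_n/z_0\le\tau/\sigma$. Let $\lambda=(z_n/z_0)^{1/n}$ and $z_k=\lambda^kz_0$. Define $s_k=z_k^2-z_0^2$ and $t_k=\sigma^2+s_k$ for $k\le n$, and for $k<n$ define
\[
T_k=\frac{z_{k+1}^2-z_k^2}{2},\qquad\omega_k=\frac{z_{k+1}-z_k}{\rho}.
\]
Then $t_0=\sigma^2$, $t_{k+1}=t_k+2T_k$, $t_n=\tau^2$ and $\sum_k\omega_k=1$. With $\theta=(1+\lambda)^2/4$, we also have
\begin{equation}\label{eq:T}
T_k^2=\theta\rho^2\omega_k^2z_k^2 .
\end{equation}
The vector $\by_k\doteq\by+\sqrt{s_k}\,\bg'$ equals $\bc$ plus Gaussian noise of variance $t_k$.

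2) \emph{The attacks.} We define functions $\Psi_k:\R^N\to[0,r^2]$ and their samplers by downward induction, starting from $\Psi_n=r^2\one[q=i]$. Let $\mathcal A_k$ be the map of Lemma~\ref{lem:flat} for the function $\omega_k\Psi_{k+1}$, with parameters $t_k$, $T_k$ and tolerance $\epsilon'=\epsilon/\tau^4$. On input $\bx$, the sampler for $\Psi_k$ computes $\bw=\mathcal A_k(\bx)$ and returns
\[
\min\{r^2,\ \norm{\bw}^2/\omega_k+\hat\Psi_{k+1}(\bx+\bw)\}.
\]
We define $\Psi_k(\bx)$ as the mean of this number, and we put $\beta_k=\E\Psi_k(\by_k)$.

Clearly $\beta_n=r^2\rnd$. A call to the sampler for $\Psi_0$ at $\by$ makes successive moves $\bw_0,\dots,\bw_{n-1}$, with sum $\bw$, and returns
\[
\min\Big\{r^2,\ \sum_k\norm{\bw_k}^2/\omega_k+r^2\one[q(\by+\bw)=i]\Big\}.
\]
By Cauchy--Schwarz, $\sum_k\norm{\bw_k}^2/\omega_k\ge\norm{\bw}^2$. Thus \eqref{eq:basic} gives $\beta_0\ge r^2\adv$, and
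\begin{equation}\label{eq:total}
\beta_0-\beta_n\ge(\tau-\sigma)^2M\ge N\rho^2 .
\end{equation}

Now run $\mathcal A_k$ on the Gaussian input $\by_k$, and put $\be_k=-\mathcal A_k(\by_k)/T_k$. Truncation at $r^2$ can only decrease $\Psi_k$. Lemma~\ref{lem:flat} and \eqref{eq:T} therefore give
\begin{align}
\Gamma(\be_k;\by_k)&\ge\frac{\omega_k(\beta_k-\beta_{k+1})}{T_k^2}-\epsilon'\nonumber\\
&=\frac{\beta_k-\beta_{k+1}}{\theta\rho^2\omega_kz_k^2}-\epsilon' .\label{eq:level}
\end{align}

3) \emph{Returning to noise level $\sigma$.} The decompressor knows the added noise $\by_k-\by$, so it can form
\[
\tilde\be_k=(z_k^2\be_k+\by_k-\by)/z_0^2 .
\]
Given $(\bc,i,q)$ and $\by_k$, the vector $\be_k$ is independent of $\by$, and $\by-\bc$ has mean $\sigma^2(\by_k-\bc)/t_k$. With $C_k=\E\ip{\be_k}{\bc-\by_k}/t_k$, it follows that
\[
\E\ip{\be_k}{\bc-\by}=\sigma^2C_k,\quad\E\ip{\be_k}{\by_k-\by}=-s_kC_k .
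\]
The added noise is independent of $\by-\bc$ and has energy $Ns_k$. Hence
\begin{align*}
z_0^4\,\Gamma(\tilde\be_k;\by)&=2z_k^2(z_0^2+s_k)C_k-z_k^4\E\norm{\be_k}^2-Ns_k\\
&=z_k^4\,\Gamma(\be_k;\by_k)-Ns_k .
\end{align*}
Insert \eqref{eq:level} and use $z_k/z_0\le\tau/\sigma$. This gives
\begin{multline}\label{eq:transfer}
\Gamma(\tilde\be_k;\by)-\frac N{z_0^2}\\
\ge\frac{z_k^2}{\omega_kz_0^4}\Big(\frac{\beta_k-\beta_{k+1}}{\theta\rho^2}-N\omega_k\Big)-\frac{\epsilon}{\sigma^4}.
\end{multline}

4) \emph{The decompressor.} Choose $k\in\{0,\dots,n-1\}$ at random with probability $\pi_k=\omega_k/(Zz_k^2)$, and output $\hat\bc=\by+\sigma^2\tilde\be_k$. The normalizing constant is
\[
Z=\frac\lambda\rho\sum_k\Big(\frac1{z_k}-\frac1{z_{k+1}}\Big)=\frac{\lambda}{z_0z_n}.
\]
With these weights, \eqref{eq:transfer} telescopes. By \eqref{eq:total},
\[
\sum_k\pi_k\Gamma(\tilde\be_k;\by)\ge\frac N{z_0^2}\Big(1-\frac{z_n}{z_0}\cdot\frac{1-1/\theta}{\lambda}\Big)-\frac\epsilon{\sigma^4}.
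\]
We have $1-1/\theta\le\ln\theta\le\lambda-1$ and $(\lambda-1)/\lambda\le\ln\lambda\le\frac1n\ln\frac\tau\sigma$. The stated gain now follows from \eqref{eq:mse} and \eqref{eq:z}.

5) \emph{The cost.} The numbers $T_k$ sum to $(\tau^2-\sigma^2)/2$, and any two are within a factor $\tau^2/\sigma^2$. Also $t_k\ge\sigma^2$, and all samplers take values in $[0,r^2]$. Each level therefore uses $(n\Lambda)^{O(1)}$ operations and calls to the next level. There are $n$ levels.
\end{proof}

The next theorem shows that $G$ cannot be improved, whatever the ratio $M/N$.

\begin{theorem}\label{thm:converse}
Fix $\sigma<\tau$, and let $M_0\to\infty$ with $M_0\le N$. There are signal distributions, classifiers and radii $r$ with $M=(1-o(1))M_0$ for which every estimator has gain at most $(1+o(1))G(M_0)$. This holds even if the estimator knows the classifier and the distribution and has unlimited computation.
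\end{theorem}

\begin{proof}
Let $m=\min\{N,\lceil M_0^{3/2}\rceil\}$, so that $m\ge M_0$. Put $\rho=(\tau-\sigma)\sqrt{M_0/m}$, $z=(\tau^2-\sigma^2-\rho^2)/(2\rho)$ and $z'=z+\rho$. As before, $z\ge\sigma$ and $z'^2=z^2+\tau^2-\sigma^2$. Moreover, $z'=O(M_0^{1/4})$.

Let $\bc$ have independent centered Gaussian coordinates, the first $m$ of variance $z^2-\sigma^2$ and the others of variance $N^2$. Let $i=1$, and let $P$ project onto the first $m$ coordinates. Set $q(\bx)=1$ if and only if
\[
\norm{P\bx}<z'\sqrt m-M_0^{3/8}.
\]
The norms $\norm{P\by}$ and $\norm{P(\bc+\tau\bg)}$ differ from $z\sqrt m$ and $z'\sqrt m$, respectively, by $O(M_0^{1/4})$ in root mean square. These two values are $(\tau-\sigma)\sqrt{M_0}$ apart. With $r=(\tau-\sigma)\sqrt{M_0}-2M_0^{3/8}$, we get $\adv\to1$ and $\rnd\to0$. Thus $M=(1-o(1))M_0$.

The posterior mean has the largest gain of all estimators, and its gain is
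\[
\frac{m\sigma^4}{z^2}+\frac{(N-m)\sigma^4}{N^2+\sigma^2}.
\]
The second term tends to zero. The first is \eqref{eq:G} at $M_0$, with $m$ in place of $N$. Either $m=N$, or both $M_0/m$ and $M_0/N$ are at most $M_0^{-1/2}$. In both cases the first term is $(1+o(1))G(M_0)$.
\end{proof}

\subsection{Improving a Given Generative Model}
So far the baseline has been the raw observation. If something is known about the signals, a simple filter may already beat that baseline. We now show that a robust classifier can also add to such knowledge.

Let $F$ be an $L$-Lipschitz $C^2$ diffeomorphism of $\R^N$, which may depend on the label. We regard the density $p_F$ of $F(\bg')$ as a model of the noisy signal, and we do not assume that the model is correct. Tweedie's formula \cite{efron} associates with it the denoiser
\[
\bc_F(\by)\doteq\by+\sigma^2\nabla\ln p_F(\by).
\]
Let $D_F=\E\norm{\bc_F(\by)-\bc}^2$. For the Gaussian model with the true mean and covariance of $\by$, this denoiser is the Wiener filter, the best affine estimator. In this subsection the decompressor may evaluate $F$, $F^{-1}$, the Jacobian $F'$ and $\bc_F$ at unit cost, and $\Lambda$ also bounds $L$, $1/L$ and $D_F$.

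\begin{theorem}\label{thm:model}
There are decompressors of cost $\Lambda^{O(1)}$ with the following guarantees for every distribution of $(\bc,i,q)$.\\
1) With $a_F=\PP(q(F(\bg'))=i)$,
\[
\E\norm{\hat\bc-\bc}^2\le D_F-\frac{\sigma^4r^2}{L^4}(\adv-a_F)+\epsilon .
\]
2) Suppose that the model is Gaussian, $\cN(\boldsymbol\mu,\Sigma)$, and let $1/\Lambda\le T\le\Lambda$. Put $\ba=\by+\sqrt T\bg'$, and draw $\by'$ from the model's conditional law of $\by$ given $\ba$. Then the bound of 1) holds with $T$ in place of $L^2$ and $\PP(q(\by')=i)$ in place of $a_F$.
\end{theorem}

\begin{proof}
1) Given $(\bc,i,q)$, the ratio of the density of $\by$ to $p_F$ has logarithmic gradient $(\bc-\bc_F(\by))/\sigma^2$. Density ratios are preserved by a change of variables. Thus Lemma~\ref{lem:steer} applies to $\bx=F^{-1}(\by)$, with
\[
\bS=F'(\bx)^{\top}(\bc-\bc_F(\by))/\sigma^2 ,
\]
and the average of $J$ is at most $L^2D_F/\sigma^4$. Use the function $\Phi(\bz)=r^2\one[q(F(\bz))=i]/(2L^2)$, and call the output $\tilde\bw$. Put
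\[
\bv=F'(\bx)\tilde\bw,\qquad\bw=F(\bx+\tilde\bw)-\by .
\]
Both vectors have norm at most $L\norm{\tilde\bw}$. We output $\hat\bc=\bc_F(\by)-\sigma^2\bv/L^2$. With tolerance $\Lambda^{-O(1)}$ in \eqref{eq:steer},
\begin{align*}
&D_F-\E\norm{\hat\bc-\bc}^2=\frac{\sigma^4}{L^4}\,\E\big[-2L^2\ip{\tilde\bw}{\bS}-\norm{\bv}^2\big]\\
&\ \ge\frac{\sigma^4}{L^4}\,\E\big[\norm{\bw}^2+r^2\one[q(\by+\bw)=i]-r^2a_F\big]-\epsilon ,
\end{align*}
since $2L^2\norm{\tilde\bw}^2-\norm{\bv}^2\ge\norm{\bw}^2$. Now apply \eqref{eq:basic}.

2) Condition also on $\ba$. The model's conditional law is Gaussian with covariance $(\Sigma^{-1}+I/T)^{-1}\preceq TI$. It is therefore the image of $\cN(0,I)$ under an invertible affine map with Lipschitz constant at most $\sqrt T$. Up to normalization, conditioning multiplies the true density and the model density by the same factor $\exp(-\norm{\by-\ba}^2/(2T))$. Their ratio thus still has logarithmic gradient $(\bc-\bc_F(\by))/\sigma^2$. Repeat the proof of 1) with this affine map, keeping the original $\bc_F$, and average over $\ba$.
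\end{proof}

\section{Illustrative Examples}
We close with two analytical examples; we have run no experiments.

First, fix $\sigma$ and $\delta\in(0,1/9)$. Suppose that the region of label $i$ contains the ball of radius $2\sigma\sqrt N$ around $\bc$, and lies inside the concentric ball that is larger by a factor $1+\delta$. Between the two spheres the classifier is arbitrary, and it may be designed to mislead anyone who queries it. Take
\[
r=(1-N^{-1/4})\sigma\sqrt N,\quad\tau=2(1+\delta)(1+N^{-1/4})\sigma .
\]
Then $\adv\to1$ and $\rnd\to0$, uniformly over such classifiers, and
\[
\frac{G(M)}{N\sigma^2}\to\frac1{(1+4\delta+2\delta^2)^2}\ge1-8\delta .
\]
By Theorem~\ref{thm:main}, with $n$ depending only on $\delta$, polynomially many queries reduce the error from $N\sigma^2$ to at most $9\delta N\sigma^2$ for large $N$.

Second, consider a random codebook with independent $\cN(0,\sigma^2I)$ codewords, divided in advance equally among $N_u$ labels. Let $q$ be trained on it in any way, and let $\bc$ be a uniformly chosen codeword. For someone who sees only $\by$ and $i$, the estimate $\by/2$ is optimal and has error $N\sigma^2/2$. Apply Theorem~\ref{thm:model} with $F(\bz)=\sqrt2\,\sigma\bz$, for which $a_F\le1/N_u$. Label queries then lower the error by at least
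\[
\frac{r^2}{4}\Big(\adv-\frac1{N_u}\Big)-\epsilon .
\]
Suppose that $r$ is of order $\sigma\sqrt N$, the typical distance between codewords, and that $\adv$ exceeds chance by a constant. The improvement is then a constant fraction of the error. Such a classifier has stored information about the individual codewords beyond their labels, and it cannot hide that information from an efficient user who holds a noisy copy.

These results concern Gaussian noise and $\ell_2$ attacks. They count abstention as an error, so they do not cover a detector that protects itself by rejecting perturbed inputs. We have not optimized the polynomial costs, and the exponent in Theorem~\ref{thm:main} grows with the precision. Whether $G(M)$ can be approached at a cost that is also polynomial in the precision remains open when $M$ is proportional to $N$.

\end{document}
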